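# The Computational Threshold for Recovering Tensor Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the slice recovery problem of Farias and Li, in which $n$ noisy $m\times m$ matrices share unknown row and column spaces of dimension $r$. We keep $n$ fixed and let the rank grow. For two natural models we determine the optimal error of every slice, and the exact signal strength above which a polynomial time algorithm attains it. Below that strength, low degree polynomials can do no better than the zero estimator.

If every nonzero singular value of every slice is $s\sqrt m$, recovery is possible when $ns^2>1$, while the worst-case computational threshold is $2\sqrt{n-1}\,s^2=1$. A statistical-computational gap therefore opens at exactly three slices. For Gaussian cores, the computational threshold is given by the growth rate of the meander polynomials.

## 1 Introduction

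Suppose a streaming service keeps three listener-by-song tables, recording plays, downloads and saves. Each table is too noisy to support a rich model of taste, but all three reflect the same $r$ features of listeners and of songs. Farias and Li (2017) formalized this by treating the tables as slices of a tensor, each of the form $US^jV^\top$, with common factors $U,V$ and an unrestricted $r\times r$ *core* $S^j$. On data of just this kind, they found that pooling three slices supported models of higher rank and gave better predictions.

Their guarantee draws its strength from having many slices. The application has few slices and calls for a large rank, which leaves two questions open.

**Accuracy:** Exactly how much do a few side slices reduce the error on a target slice?

**Computation:** Can that reduction be obtained efficiently? Tensor estimation is believed to be hard when the number of slices is large, and estimating a single matrix is easy. One might expect a fixed number of slices to behave like a single matrix.

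### 1.1 Our Contribution

We answer both questions with sharp constants, and the expectation above turns out to be wrong. Suppose the noise has unit variance and each slice has $r$ singular values equal to $s\sqrt m$. The relative squared error of a slice is then asymptotically as follows.

| Signal strength | Optimal error | Efficient estimation |
|---|---|---|
| $s^2\le \frac1n$ | $1$ | nothing to recover |
| $\frac1n<s^2<\frac1{2\sqrt{n-1}}$ | $1-(1-\frac1{ns^2})^2$ | low degree polynomials have worst-case error $1$ |
| $s^2>\frac1{2\sqrt{n-1}}$ | $1-(1-\frac1{ns^2})^2$ | optimal error in time $O(m^{2.1})$ |

**Hardness with Three Slices:** The middle range is empty for $n=2$ and nonempty for every $n\ge3$. The difficulty comes from the unknown cores. To our knowledge, this is the first computational gap for this model with a bounded number of slices.

**An Optimal Algorithm:** Our algorithm attains the optimal error on all slices as soon as the computational threshold is crossed. We allow unequal slice strengths, and we also locate the threshold for Gaussian cores, which Farias and Li used in their simulations.

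Three limitations should be stated. The noise is Gaussian. The results are asymptotic, with $r=m^{o(1)}$. Finally, hardness is proved for polynomial estimators of degree up to a power of $r$. This is a standard form of evidence once that degree far exceeds $\log m$, but it is not a proof against all efficient algorithms.

We set up the problem in §2. Lower bounds and earlier work are in §3, the algorithm is in §4, and its guarantee is in §5. We conclude in §6. Proofs are in the Appendix.

## 2 Model and Problem

Fix $n\ge2$ and strengths $s_1,\dots,s_n>0$. Let $m\to\infty$ and $r\to\infty$ with $r=m^{o(1)}$. We observe
$$X^j=M^j+Z^j,\qquad M^j=\sqrt m\,US^jV^\top,\qquad j=1,\dots,n.$$
The entries of $Z^j$ are i.i.d. $N(0,1)$, those of $U,V\in\mathbb R^{m\times r}$ are i.i.d. $N(0,1/m)$, and $Z,U,V,S$ are independent. We consider two kinds of cores.

1. **Flat cores.** $S^j=s_jO^j$, where the $O^j$ are orthogonal matrices with an arbitrary joint law, possibly deterministic.
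2. **Gaussian cores.** All entries are independent, and those of $S^j$ are $N(0,s_j^2/r)$.

We measure the error on slice $j$ by
$$\mathrm{err}_j(\hat M)=\frac1{rm}\,\mathsf E\|\hat M^j-M^j\|_F^2 .$$
The zero estimator has error $s_j^2$. The slice mean-squared error of Farias and Li is $\frac rm\max_j\mathrm{err}_j$. Throughout, $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector. We write $P_L$ for the projection onto $L$, and $P_L^\perp=I-P_L$.

### 2.1 Statistical and Computational Strength

Let $\Phi(B)=\sum_jS^jBS^{j\top}$ and $\Phi^*(A)=\sum_jS^{j\top}AS^j$. Consider the equations
$$(I-A)^{-1}=I+\Phi(B),\qquad (I-B)^{-1}=I+\Phi^*(A),\qquad 0\preceq A,B\prec I. \tag{1}$$
They have a largest solution $(A_*,B_*)$, by Lemma 2. Define
$$\rho_j(S)=\tfrac1r\left[\|S^j\|_F^2-\operatorname{tr}(A_*S^jB_*S^{j\top})\right].$$
For flat cores, put $\lambda=\sum_js_j^2$. Then $A_*=B_*=(1-1/\lambda)_+I$, so $\rho_j=s_j^2[1-(1-1/\lambda)_+^2]$.

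The computational quantity is combinatorial. For a word $w=(j_1,\dots,j_{2\ell})\in[n]^{2\ell}$, put
$$w(S)=S^{j_{2\ell}\top}S^{j_{2\ell-1}}\cdots S^{j_2\top}S^{j_1}.$$
Let $\mathrm{nc}(w)$ count the noncrossing pairings of the $2\ell$ positions that pair only equal letters.

**Definition 1.** *Let $\mu_w=\mathrm{nc}(w)\prod_is_{j_i}$ for Gaussian cores, and $\mu_w=\mathbf 1\{\mathrm{nc}(w)>0\}\prod_is_{j_i}$ for flat cores. The* computational strength *is*
$$\theta=\sup_{\ell\ge1}\Big(\sum_{w\in[n]^{2\ell}}\mu_w^2\Big)^{1/2\ell}.$$

Since $\mu_{ww'}\ge\mu_w\mu_{w'}$, the supremum is also the limit as $\ell\to\infty$.

For flat cores, $\mu_w\ne0$ exactly when $w$ can be erased by cancelling equal adjacent letters, and then $w(S)=\mu_wI$. These words are the closed walks on the $n$-regular tree with properly $n$-coloured edges. Thus $\theta$ is the norm of the tree's adjacency operator when colour $j$ has weight $s_j^2$. By Akemann and Ostrand (1976),
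$$\theta=\min_{t\ge0}\Big[2t+\sum_j\Big(\sqrt{t^2+s_j^4}-t\Big)\Big]. \tag{2}$$
For equal strengths this is the value $2\sqrt{n-1}\,s^2$ of Kesten (1959).

For Gaussian cores of equal strength, $\theta=s^2\mathfrak m(n)$, where
$$\mathfrak m(n)=\lim_{\ell\to\infty}\Big(\sum_{\omega,\omega'}n^{\#\text{cycles of }\omega\cup\omega'}\Big)^{1/2\ell}$$
and $\omega,\omega'$ range over the noncrossing pairings of $2\ell$ points. The sum is the meander polynomial (Di Francesco et al. (1997)).

## 3 Lower Bounds and Incumbent Approaches

We first identify what is possible with unlimited computation.

**Proposition 1.** *For flat or Gaussian cores, and every $j$,*
$$\inf_{\hat M}\mathrm{err}_j(\hat M)=\mathsf E\rho_j(S)+o(1).$$
*The same holds if the estimator is told the cores.*

Knowledge of the cores therefore has no statistical value at this order. Our first main result shows that low degree estimators can nonetheless fail completely.

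**Theorem 1.** *In each case below, every estimator whose entries are polynomials of degree at most $D$ in $X$ has $\mathrm{err}_j\ge s_j^2-O(r^2/m)$ for all $j$.*

*(a) The cores are Gaussian, $\theta\le1$, and $D\le\sqrt r-1$.*

*(b) The cores are flat with the law constructed in Appendix A.3, $r$ is even, $\theta<1$, and $D\le r^c$. Here $c>0$ depends only on $n$ and the strengths.*

### 3.1 Incumbent Approaches

Farias and Li (2017) project each slice onto the leading singular vectors of two unfoldings. At our scaling their learning rate has order $r/m$, so their error bound is not informative for fixed $n$. For flat cores of bounded rank and equal strength, those singular vectors correlate with the signal only when $\sqrt n\,s^2>1$ (Benaych-Georges and Nadakuditi (2012)).

The closest statistical results concern bounded rank and known cores. Reeves (2020) and Chen et al. (2022) study the limiting mutual information. Rossetti and Reeves (2023) analyze message passing from a given initialization and derive a stability criterion for recovery. Equation (1) is the Gaussian case of their state evolution, and we do not claim it as new. Li (2025), Du et al. (2026) and Yang et al. (2026) give efficient methods with sharp thresholds for correlated views of rank one. For Gaussian spikes, no computational gap appears in these works.

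When the number of slices grows, gaps are known for tensor SVD (Zhang and Xia (2018)) and for multilayer networks (Lei et al. (2024)). Agterberg (2026) studies statistical and computational limits for symmetric slices with a common subspace. As far as we know, the gaps in this line of work are located up to constant or larger factors, and so do not decide the case of fixed $n$.

## 4 An Algorithm for Optimal Slice Learning

Like Farias and Li, we learn a column space $L$ and a row space $R$ and then project. Our spaces, however, grow in many small steps.

Suppose $\theta>1$. Fix a constant $\ell$ for which the vector $\mu=(\mu_w)_{w\in[n]^{2\ell}}$ has $\|\mu\|\ge4$. The *probe* is the unit vector $f=\mu/\|\mu\|$. The matrix $f(S)=\sum_wf_w\,w(S)$ is symmetric, because $\mu_w$ is invariant under reversal of $w$. The spaces are learned from a slightly noisier copy $\dot X$ of the data.

**Growing Subspaces:** Steps alternate between left and right. In a left step, let $Q$ be an orthonormal basis of the orthogonal increment to $R$ in the preceding step (initially empty). Let $\Gamma$ be a fresh standard Gaussian vector, and form
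$$Y=P_L^\perp[\dot X^1Q,\dots,\dot X^nQ,\Gamma]. \tag{3}$$
Add to $L$ the top $r$ left singular vectors of $Y$, or all of them if there are fewer. A right step exchanges $L$ with $R$ and transposes the slices.

**Probing:** These steps amplify an existing correlation with the signal. To create one, we group the steps into *runs* that carry an extra matrix $H$.

A run begins with a left step and a right step, and the latter sets $H=m^{-1/2}P_R^\perp\Gamma$. There follow $N=2\lceil\log_2m\rceil$ blocks of $2\ell$ steps. A left step in a block also sets
$$H\leftarrow m^{-1/2}P_L^\perp[\dot X^1H,\dots,\dot X^nH],$$
and a right step does the analogous update. Projections are taken before the space is enlarged, and the columns of the new $H$ are added along with the singular vectors. At the end of a block, $H$ has one column for each word, and we replace it by the single vector $Hf$.

> **Algorithm 1: Probed Slice Learning**
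>
> **Input:** $X$, $r$, $f$. Set $\delta=m^{-0.4}$.
> 1. Draw a standard Gaussian tensor $Z'$. Set $\dot X=\sqrt{1-\delta}\,X+\sqrt\delta\,Z'$ and $\ddot X=\sqrt\delta\,X-\sqrt{1-\delta}\,Z'$.
> 2. Starting from $L=R=\{0\}$, perform $\lceil m^{0.09}\rceil$ consecutive runs on $\dot X$.
> 3. Set $\hat M^j=\delta^{-1/2}P_L\ddot X^jP_R$.
>
> **Output:** $\hat M^j$, $j=1,\dots,n$.

Step (3) is a truncated block Golub–Kahan recursion, related to the tensor Krylov methods of Savas and Eldén (2013). Weighting words in the slices is related to the decorated cycle counts of Li (2025). Step 1 is the usual way of splitting a Gaussian observation.

### 4.1 Practical Considerations

**Inputs:** The probe depends only on the strengths and the kind of cores. For flat cores, nothing about the $O^j$ or their law is used.

**Computation:** The algorithm multiplies the slices by $m^{0.09+o(1)}$ vectors, and takes $O(m^{2.1})$ arithmetic operations in all. We have not optimized the exponents.

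## 5 Recovery Guarantees

**Theorem 2.** *Suppose $\theta>1$, and the cores are either flat, or Gaussian with $n\ge3$. Then Algorithm 1 satisfies, for every $j$,*
$$\mathrm{err}_j(\hat M)\le\mathsf E\rho_j(S)+o(1).$$
*This also holds when $U,V$ are arbitrary fixed matrices with orthonormal columns.*

We now compare this with Proposition 1 and Theorem 1.

**Two slices versus three:** For flat cores, recovery is possible when $\lambda>1$. The function minimized in (2) is convex, with value $\lambda$ and slope $2-n$ at $t=0$. Hence $\theta=\lambda$ for two slices, and $\theta<\lambda$ for three or more, whatever the strengths.

**All or nothing:** For equal strengths and $n\ge3$, the relative error drops at $\theta=1$ from the low degree value $1$ to the optimal value $1-(1-2\sqrt{n-1}/n)^2\le4/\sqrt n$.

**Gaussian cores:** We have $2\sqrt n\le\mathfrak m(n)\le2\sqrt n+2$. The lower bound keeps only the terms $\omega=\omega'$. For the upper bound, the meander polynomial is a moment of $\sum_jx_j\otimes x_j$ for free semicircular $x_j$, and this operator has norm at most $2\|\sum_jx_j^2\|^{1/2}=2(1+\sqrt n)$.

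On the other hand, $\Phi(I),\Phi^*(I)\succeq\lambda'I$ with high probability, where $\lambda'=s^2(\sqrt n-1)^2-o(1)$. Monotone iteration of (1) then gives $A_*,B_*\succeq(1-1/\lambda')_+I$. So Gaussian cores have a gap at least for all $n\ge18$.

**The source of the gap:** An informal explanation is as follows. An algorithm that knew the cores could weight each word by $\operatorname{tr}w(S)$, and the sum of the squared weights grows at rate $\|\sum_jS^j\otimes S^j\|$. Without the cores, it can rely only on the part $r\mu_w$ of each trace that is predictable in advance. That part grows at rate $\theta$.

## 6 Conclusion

With a fixed number of slices and growing rank, side information has an exact statistical value and a sharp computational threshold. Above the threshold its full value can be extracted efficiently. Three slices suffice to separate the two thresholds. Extending these results to sparse non-Gaussian data, and to rank proportional to $m$, remains open.

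## Appendix

Implicit constants may depend on $n$, the strengths and $\ell$.

## A Proof of Theorem 1

### A.1 Reduction to traces

Let $\pi,\tau$ be pairings of $[k]$, and let $\mathbf j\in[n]^k$. The union $\pi\cup\tau$ consists of alternating cycles. To a cycle $\gamma$ associate
$$T_\gamma=\sum_{x,y}\prod_{i\in\gamma}S^{j_i}_{x_iy_i},$$
where the row indices $x$ are constant on pairs of $\pi$ and the column indices $y$ are constant on pairs of $\tau$. This is the trace of a word. Let $\chi_{\pi\tau}(\mathbf j)$ be the joint cumulant of all the $T_\gamma$, and regard $\chi_{\pi\tau}$ as a vector indexed by $\mathbf j$.

**Lemma 1.** *For $D\le r$ and large $m$, every estimator of degree $D$ has*
$$\mathrm{err}_j\ge s_j^2-\frac2{rm}\sum_{k\le D+1,\ k\text{ even}}k\max_{\pi,\tau}\|\chi_{\pi\tau}\|^2 .$$

*Proof.* We use Theorem 2.2 of Schramm and Wein (2022). It states that, given $M+Z$ with $Z$ independent standard Gaussian, a degree $D$ estimator of a scalar $x$ has mean-squared error at least $\mathsf Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of $x$ and the multiset $\alpha$ of entries of $M$.

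Sum over the entries $x$ of $M$. The total improvement on the zero estimator is at most $\sum_{k\le D+1}\|\mathcal K_k\|^2/(k-1)!$, where $\mathcal K_k$ is the vector of joint cumulants of all ordered $k$-tuples of entries. Odd cumulants vanish by symmetry.

Write $\delta_\pi(a)$ for the indicator that $a$ is constant on pairs of $\pi$. Wick's formula for $U,V$ and the law of total cumulance give
$$\operatorname{cum}\big(M^{j_1}_{a_1b_1},\dots,M^{j_k}_{a_kb_k}\big)=m^{-k/2}\sum_{\pi,\tau}\delta_\pi(a)\delta_\tau(b)\chi_{\pi\tau}(\mathbf j).$$
The Gram matrix of the vectors $m^{-k/4}\delta_\pi$ is nonnegative, and each of its rows sums to $\prod_{i<k/2}(1+2i/m)\le\sqrt2$. Hence $\|\mathcal K_k\|^2\le2\sum_{\pi,\tau}\|\chi_{\pi\tau}\|^2$. There are $((k-1)!!)^2\le k!$ pairs $(\pi,\tau)$. ∎

### A.2 Gaussian cores

We cut each Wick diagram down to a tree, in the spirit of Chapuy (2011).

Given a third pairing $\omega$, form a bipartite multigraph whose vertices are the cycles of $\pi\cup\omega$ and the cycles of $\tau\cup\omega$. Each pair of $\omega$ is an edge, joining the two cycles that contain it. If the graph is connected and has $v$ vertices, its cycle rank is $x(\omega)=k/2-v+1$. Wick's formula for cumulants gives
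$$\chi_{\pi\tau}(\mathbf j)=\prod_is_{j_i}\sum_{\omega:\ \text{connected}}r^{1-x(\omega)}\delta_\omega(\mathbf j). \tag{4}$$
The graph is a tree exactly when $\pi\cup\tau$ is a single cycle and $\omega$ is noncrossing along it. This follows by removing leaves, since a leaf is a pair of $\omega$ that is also a pair of $\pi$ or $\tau$.

Suppose $x(\omega)>0$, and choose an edge $\{p,q\}$ lying on a cycle of the graph. Then $\pi$ contains two distinct pairs $\{p,p'\}$ and $\{q,q'\}$. Replace them by $\{p,q\}$ and $\{p',q'\}$. This *switch* detaches one end of the edge as a new leaf. It preserves connectivity and lowers the cycle rank by one.

After $x(\omega)$ switches we reach a pairing $\pi'$ for which $\omega$ gives a tree. At most $(k^2/2)^x$ pairings are reachable from $\pi$ by $x$ switches. For a fixed $\pi'$, the sum of $\prod_is_{j_i}\delta_\omega(\mathbf j)$ over all $\omega$ giving a tree is either zero or $\mu_w$, where $w$ is $\mathbf j$ read along $\pi'\cup\tau$. As a vector in $\mathbf j$, it has norm at most $\theta^{k/2}$.

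All terms in (4) are nonnegative. So for $k\le\sqrt r$,
$$\|\chi_{\pi\tau}\|\le r\theta^{k/2}\sum_{x\ge0}\Big(\frac{k^2}{2r}\Big)^x\le2r\theta^{k/2}.$$
For $\theta\le1$, Lemma 1 gives $\mathrm{err}_j\ge s_j^2-8r^2/m$. This proves part (a). ∎

We record one more consequence of (4). For a fixed word, $\operatorname{tr}w(S)$ has mean $r\mu_w+O(1)$ and variance $O(1)$. Therefore
$$r^{-1}\operatorname{tr}f(S)\to\|\mu\|\quad\text{in probability.} \tag{5}$$

### A.3 Flat cores

For every large even $r$ there is an $n$-regular graph on $r$ vertices with girth at least $g=\lfloor c_n\log r\rfloor$, where $c_n>0$ (Erdős and Sachs (1963)). Its bipartite double cover also has girth at least $g$, and splits into $n$ perfect matchings, which we call colours. Give the edges independent uniform signs, and let $O^j$ be the signed permutation matrix of colour $j$.

Give each step of colour $j$ weight $s_j^2$. Let $W_k$ be the total weight of closed walks of length $k$ that use every edge an even number of times. Such walks also govern the random signings studied by Mohanty et al. (2020). Fix $z\in(\theta,1)$ and put $K=z/(z-\theta)$ and $h=\lceil g/2\rceil-1$. We claim that
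$$W_k\le2rKz^k(kK^2)^{\lceil k/h\rceil}. \tag{6}$$

Let $T$ be the weighted adjacency operator of the coloured tree, with root $o$, and let $\mathcal G=(I-T/z)^{-1}$. Then $\|\mathcal G\|\le K$ and $\mathcal G(o,o)\ge1$. Decomposing walks at first passage times gives
$$\mathcal G(o,y)=\mathcal G(o,o)\prod_{e\in[o,y]}\zeta_e,$$
where $\zeta_e$ depends only on the colour of $e$. Positive definiteness gives $\zeta_e\le1$. The norm bound gives $\sum_y\prod_{e\in[o,y]}\zeta_e^2\le K^2$.

Erasing backtracks from a walk counted in $W_k$ leaves a nonbacktracking walk $\gamma$ that still uses every edge evenly. Lift to the tree, and let $y$ be the end of the lift of $\gamma$. The walks that reduce to $\gamma$ have total weight $T^k(o,y)\le Kz^k\prod_{\text{steps of }\gamma}\zeta_e$.

Cut $\gamma$ into $\lceil k/h\rceil$ pieces of length at most $h$, some possibly empty. Each piece is a simple path. In each, mark the last vertex that had been visited by the time the piece began.

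- The portion up to the mark is determined by the marked vertex, because $2h<g$. There are at most $k$ choices.
- The remainder uses new edges, and each of these occurs at least twice in $\gamma$.

Thus $\prod_{\text{steps}}\zeta_e$ is at most the product of $\zeta_e^2$ over all remainders. Summing over each remainder costs at most $K^2$. There are $2r$ starting vertices, which proves (6).

Now suppose $\pi\cup\tau$ has $p$ cycles. Expand each trace as a sum over closed walks with the prescribed colours. Then $\chi_{\pi\tau}(\mathbf j)$ equals $\prod_is_{j_i}$ times a sum, over $p$-tuples of walks, of the joint cumulant of their signs. Each such cumulant has absolute value at most $p^p$.

The cumulant vanishes unless the union of the walks is connected and uses every edge evenly. Let $\mathcal N(\mathbf j)$ count the tuples with these two properties. A closed walk shorter than $g$ has constant sign, so we may also assume $p\le\max(1,k/g)$.

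A walk is determined by its colours and its vertex at any one position. We can therefore place the first walk, and then repeatedly name two positions at which a new walk meets an old one. This gives $\mathcal N(\mathbf j)\le rk^{2p}$.

Splicing the walks at those same positions produces one walk counted in $W_k$. That walk and the positions determine the tuple. Hence $\sum_{\mathbf j}\mathcal N(\mathbf j)\prod_is_{j_i}^2\le k^{2p}W_k$.

Combining these bounds, for a constant $C$,
$$\|\chi_{\pi\tau}\|^2\le p^{2p}\,rk^{4p}\,W_k\le r^2z^k(Ck)^{C(1+k/g)}.$$
If $k\le r^c+1$ with $c$ small, then $(Ck)^{C/g}\le z^{-1/2}$. The sum in Lemma 1 is then $O(r^2)$, which proves part (b). ∎

## B Fixed Points and Explorations

### B.1 Fixed points

Assume $\sum_j\|S^j\|^2=O(1)$. For $0\preceq A,B\prec I$, write
$$E=I-A,\quad F=I-B,\quad\Omega=A\oplus B,\quad G=I-\Omega,\quad\Psi(A\oplus B)=\Phi(B)\oplus\Phi^*(A).$$
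Call $\Omega$ an *$\epsilon$-solution* if $\|G^{-1}-I-\Psi(\Omega)\|\le\epsilon$. Its *residual cores* are $\tilde S^j=E^{1/2}S^jF^{1/2}$, and the corresponding map is
$$\tilde\Psi(W)=G^{1/2}\Psi(G^{1/2}WG^{1/2})G^{1/2}.$$
This map is self-adjoint on block diagonal matrices with the Frobenius inner product. Its norm is $\|\sum_j\tilde S^j\otimes\tilde S^j\|$. Call $\Omega$ *stable* if that norm is at most $1$.

**Lemma 2.**

*(i) If $\Omega\succ0$ and $\Psi(\Omega)\preceq G^{-1}-I+\epsilon I$ with $0\preceq\epsilon I\preceq\Omega^2$, then $\Omega$ is stable.*

*(ii) If $\Omega,\Omega'$ are $\epsilon$-solutions and $\Omega$ is stable, then $\Omega'\preceq\Omega+(4r\epsilon)^{1/3}I$.*

*(iii) Equation (1) has a largest solution $\Omega_*$, which is its unique stable solution. Perturbing the cores by $\epsilon\le1$ in norm changes $\Omega_*$ by $O((r\epsilon)^{1/3})$.*

*Proof.* (i) Let $W=G^{-1}-I\succ0$. Then
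$$\tilde\Psi(W)=G^{1/2}\Psi(\Omega)G^{1/2}\preceq\Omega+\Omega^2\preceq W.$$
So $\tilde\Psi^k(I)$ is bounded in $k$. Since $\tilde\Psi$ is completely positive, its powers are bounded on all matrices. Since it is self-adjoint, its norm is at most $1$.

(ii) Write $G'=G^{1/2}DG^{1/2}$. Subtracting the two equations gives $\|D^{-1}-I-\tilde\Psi(I-D)\|\le2\epsilon$. Let $\Delta$ be the positive part of $I-D$, with eigenvalues $d_i\in[0,1)$. Take the inner product with $\Delta$ and use positivity of $\tilde\Psi$:
$$\sum_i\frac{d_i^2}{1-d_i}\le\langle\Delta,\tilde\Psi(\Delta)\rangle+4r\epsilon\le\sum_id_i^2+4r\epsilon.$$
Thus $\max_id_i^3\le4r\epsilon$, and $G-G'\preceq(4r\epsilon)^{1/3}I$.

(iii) For $\kappa>0$, iterate the monotone map $\Omega\mapsto I-((1+\kappa)I+\Psi(\Omega))^{-1}$ from $0$. The limit is stable by (i). A limit point as $\kappa\to0$ is a stable solution of (1). By (ii), any stable solution is the largest. Finally, the largest solution for either of two nearby cores is an $O(\epsilon)$-solution for the other, so (ii) applies in both directions. ∎

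For flat cores, $(1-1/\lambda)I$ is a solution when $\lambda>1$, and it is stable by (i). When $\lambda\le1$, the solution $0$ is stable. This gives the formula in §2.1.

### B.2 Explorations

By polar decomposition, we may replace $U,V$ by Haar distributed orthonormal frames and absorb the positive factors into the cores. With probability $1-o(1)$, the cores are bounded and this changes them by $O(\delta)$. Passing from $X$ to $\dot X$ changes them by $O(\delta)$ as well. By Lemma 2(iii), $\rho_j$ changes by $o(1)$. Events of probability $o(1)$ will be harmless, because $\|M^j\|_F^2/(rm)$ is bounded in $L^2$.

From now on, $U,V$ are orthonormal and $S$ denotes these perturbed cores. The *state* of the algorithm is
$$A=U^\top P_LU,\qquad B=V^\top P_RV.$$
It increases with time, and $\operatorname{tr}\Omega\le2r$. Put $\tilde U=P_L^\perp UE^{-1/2}$ and $\tilde V=P_R^\perp VF^{-1/2}$.

An *exploration* is a sequence of at most $m^{0.09+o(1)}$ steps (3). Each step may add $m^{o(1)}$ further vectors from the column space of $Y$, chosen using $Y$, the past and $(U,V,S)$. We also allow a *hint* of strength $\kappa\le1$. This means that in the first left and right steps, $\Gamma$ is $\sqrt{\kappa m}\,U$ and $\sqrt{\kappa m}\,V$ respectively, plus standard Gaussian noise. Algorithm 1 has no hint, and for it we set $\kappa=0$.

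Successive steps read mutually orthogonal blocks of the noise, each chosen using only earlier blocks. By rotation invariance, each block is standard Gaussian given the past, as in Dumitriu and Edelman (2002) and Simchowitz et al. (2018). So in a left step,
$$Y=\sqrt m\,P_L^\perp UC+(\text{standard Gaussian columns in }L^\perp),\qquad C=[S^1b,\dots,S^nb,C_0].$$
Here $b=V^\top Q$, and $C_0$ is $\sqrt\kappa I$ for the hint and $0$ otherwise. Note that $bb^\top$ is the preceding increment of $B$.

Put $Y_1=\tilde U^\top Y/\sqrt m$ and $Y_2=(I-\tilde U\tilde U^\top)Y/\sqrt m$. Call the step *regular* if
$$\|Y_1-E^{1/2}C\|\le5\delta\quad\text{and}\quad\|Y_2^\top Y_2-I\|\le5\delta.$$
The matrix $Y$ has $m^{o(1)}$ columns, and $\dim L\le m^{0.1}$. The standard bounds on Gaussian singular values therefore show that the step is regular with conditional probability at least $1-e^{-m^{0.1}}$. A regular step satisfies
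$$\|Y\|^2/m\le1+\|C\|^2+O(\delta). \tag{7}$$
Right steps are treated symmetrically.

**Lemma 3.** *As long as all steps are regular,*
$$E^{-1}=(1+\kappa)I+\Phi(B)+O(m^{-0.3})\quad\text{after each left step},$$
$$F^{-1}=(1+\kappa)I+\Phi^*(A)+O(m^{-0.3})\quad\text{after each right step}.$$

*Proof.* Inductively, $\|E^{-1}\|=O(1)$. A left step adds the column space of $YW$, where $W$ has orthonormal columns whose span contains the top $r$ right singular vectors of $Y$.

Since $Y_1$ has rank at most $r$, we have $\sigma_{r+1}^2(Y)/m\le\|Y_2\|^2$. So any unit vector $x\perp W$ satisfies
$$\|Y_1x\|^2\le\|Y_2\|^2-\|Y_2x\|^2\le10\delta.$$
Hence $Y_1WW^\top Y_1^\top=E^{1/2}CC^\top E^{1/2}+O(\delta)$. By the Woodbury identity,
$$E^{-1/2}E_{\rm new}E^{-1/2}=\tilde U^\top P_{YW}^\perp\tilde U=\big(I+Y_1W(W^\top Y_2^\top Y_2W)^{-1}W^\top Y_1^\top\big)^{-1}.$$
Thus $E_{\rm new}^{-1}=E^{-1}+CC^\top+O(\delta)$. Sum over the left steps, using $\sum bb^\top=B$. ∎

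## C Proof of Theorem 2

Put $\eta=m^{-0.05}$. Call a run *quiet* if $\operatorname{tr}\Omega$ grows by at most $\eta$ during it. Call it *live* if all earlier steps were regular and the residual cores at its start satisfy $\|f(\tilde S)\|\ge2$.

**Lemma 4.** *Given the past, a live run fails to be quiet with probability at least $m^{-o(1)}$.*

*Proof.* Let $E_0,F_0,\tilde S$ be the values at the start of the run. Stop after the first step that is irregular or that takes the growth of $\operatorname{tr}\Omega$ above $\eta$. Until then, (7) shows that each update multiplies $\|H\|$ by at most $1+O(\eta)$. Replacing $H$ by $Hf$ does not increase its norm. So $\|H\|\le3$ before stopping.

Count steps from the creation of $H$. Let $x_t=F_0^{-1/2}V^\top H$ after right steps, and $x_t=E_0^{-1/2}U^\top H$ after left steps. Then $x_0\sim N(0,I/m)$. In a left step,
$$U^\top H_{\rm new}=[ES^jV^\top H]_j+m^{-1/2}U^\top P_L^\perp[\dot Z^jH]_j,$$
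where $\dot Z$ is the noise in $\dot X$. Up to and including the stopping step, therefore,
$$x_{t+1}=(J_t+\Delta_t)x_t+\xi_t .$$
Here $J_t$ maps $x$ to $[\tilde S^jx]_j$ or $[\tilde S^{j\top}x]_j$, followed at the end of a block by multiplication by $f$. Also $\|\Delta_t\|=O(\eta)$, and the $\xi_t$ are martingale differences with $\mathsf E\|\xi_t\|_F^2=O(r/m)$. After stopping, define $x_t$ by the same recursion with $\Delta_t=0$ and $\xi_t=0$.

The product of the $J_t$ over a block is the symmetric matrix $f(\tilde S)$. Let $\Lambda\ge2$ be its norm, and put $y_t=\Lambda^{-t/2\ell}x_t$. Every product of consecutive maps $\Lambda^{-1/2\ell}J_t$ has norm $O(1)$. Unrolling the recursion gives
$$\max_t\|y_t\|_{L^2}\le O\big(N\sqrt{r/m}\big)+O(N\eta)\max_t\|y_t\|_{L^2}.$$
Hence this maximum is at most $m^{-1/2+o(1)}$.

Let $e$ be a unit eigenvector of $f(\tilde S)$ with eigenvalue $\pm\Lambda$. Since $N$ is even, $\langle e,y_{2\ell N}\rangle$ is the sum of $\langle e,x_0\rangle$, later martingale differences, and an error of $L^1$ norm $o(m^{-1/2})$. By Jensen's inequality, $\mathsf E|\langle e,y_{2\ell N}\rangle|\ge\frac12m^{-1/2}$.

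The Paley–Zygmund inequality now gives $\|y_{2\ell N}\|\ge\frac14m^{-1/2}$ with probability at least $m^{-o(1)}$. On that event $\|x_{2\ell N}\|\ge m^{3/2}/4$, which is impossible unless we stopped. Irregular steps have negligible probability, so the lemma follows. ∎

For Gaussian cores we also need correlation to spread to all directions.

**Lemma 5.** *Let the cores be Gaussian with $n\ge3$, and fix $a_0\in(0,1)$. There is $\epsilon>0$ such that the following holds with probability $1-o(1)$. For every subspace $W$ of dimension $a\ge a_0r$, each of $\Phi(P_W)$ and $\Phi^*(P_W)$ has at most $(1-a_0/4)(r-a)$ eigenvalues below $\epsilon^2$.*

*Proof.* By symmetry it suffices to treat $\Phi$. Failure gives a subspace $W'$ of dimension $b=\lfloor(1-a_0/4)(r-a)\rfloor+1$ with $\|P_{W'}S^jP_W\|\le\epsilon$ for all $j$.

The rank $a$ projections have an $\epsilon$-net in operator norm of size $O(1/\epsilon)^{a(r-a)}$ (Szarek (1982)). As the cores are bounded with high probability, some pair of net points satisfies the same inequalities with $O(\epsilon)$ in place of $\epsilon$.

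For a fixed pair, this forces three independent $\chi^2_{ab}$ variables to be $O(\epsilon^2rb)=O(\epsilon^2ab)$. That has probability $O(\epsilon)^{3ab}$. Also $r-a\le\frac43b$ and $r-b\le\frac54a$, so
$$a(r-a)+b(r-b)\le\tfrac{31}{12}ab.$$
The union bound is $O(\epsilon^{5/12})^{ab}\le2^{-a_0r}$ for small $\epsilon$. Sum over $a$. ∎

*Proof of Theorem 2.* At most $2r/\eta$ runs fail to be quiet. By Lemma 4, the expected number of live runs is therefore at most $m^{0.05+o(1)}$. So with probability $1-o(1)$, all steps are regular and some run is quiet and not live.

Let $\Omega$ be the state at the start of that run. By Lemma 3 it is an $O(\eta)$-solution, and $\|f(\tilde S)\|<2$. Since $\|G^{-1}\|=O(1)$,
$$\Psi(\Omega)\preceq O(1)\,\Omega+O(\eta)I. \tag{8}$$
We claim that $\Omega\succeq m^{-o(1)}I$.

*Flat cores.* Let $x$ be a unit vector and $\beta=x^\top Bx$. Iterating (8) shows that every alternating product $u(S)$ of at most $2\ell$ cores satisfies $\|\Omega^{1/2}u(S)x\|^2=O(\beta+\eta)$, where $\Omega$ acts by the appropriate block. Also $\|(I-G^{1/2})y\|\le\|\Omega^{1/2}y\|$ for all $y$. Removing the factors $G^{1/2}$ one at a time gives
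$$\|f(\tilde S)x-f(S)x\|=O(\sqrt{\beta+\eta}).$$
But $f(S)=\|\mu\|I+O(\delta)$ and $\|\mu\|\ge4$. So $\beta$ is bounded below by a positive constant. Then (8) bounds $A$ below by a positive constant as well.

*Gaussian cores.* Removing the same factors in trace norm gives $|\operatorname{tr}f(S)-\operatorname{tr}f(\tilde S)|=O(\operatorname{tr}\Omega)$. By (5), $\operatorname{tr}\Omega$ is at least a constant times $r$. So one of $A,B$ has $a_0r$ eigenvalues exceeding $a_0$, for a constant $a_0>0$.

Inequality (8) also holds for the unperturbed cores, because $\delta\le\eta$. Suppose $B\succeq\beta P_W$, where $W$ has codimension $d\le(1-a_0)r$ and $\beta\ge m^{-o(1)}$. By (8) and Lemma 5, all but $(1-a_0/4)d$ eigenvalues of $A$ are at least a constant times $\beta$. The same holds with $A$ and $B$ exchanged. After $O(\log r)$ alternations we obtain $\Omega\succeq r^{-O(1)}I$, which proves the claim.

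Lemma 2(i) now shows that $\Omega$ is stable. Lemma 2(ii) gives $\Omega\succeq\Omega_*-o(1)I$, and the final state is larger still.

Given $M$, the tensor $\ddot X$ is independent of $\dot X$. The conditional risk on slice $j$ is therefore
$$\|M^j-P_LM^jP_R\|_F^2+\delta^{-1}\dim L\,\dim R.$$
The second term is at most $m^{0.6}$. The first never exceeds $\|M^j\|_F^2$, and on the event above it equals
$$(1+O(\delta))\,m\big[\|S^j\|_F^2-\operatorname{tr}(AS^jBS^{j\top})\big]\le rm(\rho_j+o(1)).$$
We did not use the randomness of $U$ and $V$. ∎

## D Proof of Proposition 1

Take a hint of strength $\kappa=m^{-0.04}$. In any exploration, some right step among the first $r/\eta+1$ increases $\operatorname{tr}B$ by at most $\eta$. After the first such step, Lemma 3 gives, with high probability,
$$G^{-1}=(1+\kappa)I+\Psi(\Omega)+O(\eta).$$
Since $\eta=o(\kappa)$, Lemma 2 shows that
$$\Omega\text{ is stable and }\|\Omega-\Omega_*\|=o(1). \tag{9}$$

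**Lower bound.** Reveal the cores, and explore $X$ itself with the hint. In each step, also add the columns of $YC^\top$, and then reveal $P_LU$ and $P_RV$. Stop at the step just described. The matrix $C$ and the stopping rule depend only on revealed quantities. Extra information can only lower the Bayes risk.

Given the history, $\tilde U$ and $\tilde V$ are independent Haar frames in $L^\perp$ and $R^\perp$. This follows by induction. Observing $Y$ in a left step tilts the law of $U$ by $\exp(\sqrt m\langle YC^\top,U\rangle)$. That factor is a function of $P_{L_{\rm new}}U$, so it disappears when this projection is revealed.

Let $Q$ be the last increment to $R$, and $b=V^\top Q$. The unread part of the data has standard Gaussian noise and mean
$$\nu^j=\sqrt m\,\tilde UE^{1/2}S^j\big(bQ^\top+F^{1/2}\tilde V^\top\big).$$
For two pairs of frames, put $\alpha=\tilde U^\top\tilde U'$ and $\beta=\tilde V^\top\tilde V'$. Using $\operatorname{tr}bb^\top\le\eta$ and then stability,
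$$\langle\nu,\nu'\rangle\le O(\eta m)+m\Big\langle\alpha,\sum_j\tilde S^j\beta\tilde S^{j\top}\Big\rangle\le O(\eta m)+\frac m2\big(\|\alpha\|_F^2+\|\beta\|_F^2\big).$$

For independent Haar frames in dimension $m'\ge m-m^{0.1}$, the density of $\alpha$ on $\{\|\alpha\|\le1\}$ is proportional to $\det(I-\alpha\alpha^\top)^{(m'-2r-1)/2}$ (Eaton (1989), Chapter 7). The normalizing integral is at least $m^{-r^2}$, as one sees from matrices with entries at most $1/m$. The domain has volume at most $2^{r^2}$. Since $\log\det(I-\alpha\alpha^\top)\le-\|\alpha\|_F^2-\|\alpha\|^4/2$, for every $t\ge0$,
$$\mathsf E\big[e^{m\|\alpha\|_F^2/2};\ \|\alpha\|\ge t\big]\le\exp(m^{0.2}-mt^4/5).$$
The same bound holds for $\beta$.

Now let the first pair of frames be the truth, and the second a sample from the posterior. Let $\mathcal B$ be the event $\max(\|\alpha\|,\|\beta\|)\ge m^{-0.01}$. The likelihood ratio of the unread data against pure noise is below $1/m$ with probability at most $1/m$. It is also the denominator of the posterior. Therefore
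$$\mathsf P(\mathcal B)\le\frac1m+m\,\mathsf E_{\rm Haar}\big[e^{\langle\nu,\nu'\rangle};\mathcal B\big]\le\frac1m+2m\exp\big(O(m^{0.95})-m^{0.96}/5\big)=o(1).$$

We have $U^\top U'=A+E^{1/2}\alpha E^{1/2}$, and likewise for $V$. With (9), this gives
$$\mathsf E\langle M^j,M'^j\rangle=m\operatorname{tr}(A_*S^jB_*S^{j\top})+o(rm).$$
The Bayes risk is $\mathsf E\|M^j\|_F^2-\mathsf E\langle M^j,M'^j\rangle=rm(\rho_j+o(1))$.

**Upper bound.** Let $\mathcal W$ denote the hint. Let $e(u)$ and $e(u\mid\mathcal W)$ be the Bayes risks for the whole tensor from $\sqrt u\,M+Z$, without and with the hint. Put $u_0=1-m^{-0.02}$.

An estimator given $\mathcal W$ can split the data, perform $\lceil m^{0.09}\rceil$ steps (3), and project as in Algorithm 1. This requires neither a probe nor the cores. By (9) and Lemma 2(iii),
$$e(u_0\mid\mathcal W)\le rm\Big(\sum_j\mathsf E\rho_j+o(1)\Big).$$

By the identity of Guo et al. (2005), the mutual information has derivative $e(u)/2$ in $u$, and the same holds conditionally on $\mathcal W$. Hence
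$$\frac12\int_0^1\big[e(u)-e(u\mid\mathcal W)\big]\,du=I(X;\mathcal W)\le I(U,V;\mathcal W)\le\kappa rm.$$
The integrand is nonnegative, and both risks decrease in $u$. So
$$e(1)\le e(u_0\mid\mathcal W)+\frac{2\kappa rm}{1-u_0}\le rm\Big(\sum_j\mathsf E\rho_j+o(1)\Big).$$
Each of the $n$ slices obeys the lower bound, so the posterior mean attains it on every slice. ∎
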